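# Deterministic Calibration beyond Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic forecasts cannot be calibrated in the classic sense, but they can be calibrated for every continuous binning. We ask how much further they can go. One deterministic procedure turns out to be calibrated for all binnings given by ratios of polynomials, including discontinuous ones. The convergence is uniform once the degree and the number of bins are bounded, with no Lipschitz condition. In the interior of the forecast set, no further semialgebraic binning can be added to this guarantee. To any semialgebraic statistic of the forecast we attach an integer index, and show that the statistic can be added to continuous calibration exactly when its index is not 1. Different primes then yield incompatible notions of deterministic calibration, so there is no strongest one. The binnings compatible with all such notions are, up to removable and boundary discontinuities, the continuous ones.

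## 1 Introduction

To check a weather forecaster, one sorts the days into bins according to the forecast, and compares the average forecast in each bin with the average weather. If every forecast has its own bin, a forecaster who randomizes can pass this check against any weather (Foster and Vohra 1998), and a deterministic one cannot (Oakes 1985).

Foster and Hart (2021) allow general *binnings*, in which a fraction $w_i(c)$ of a day with forecast $c$ goes into bin $i$. They construct one deterministic procedure that is calibrated for all binnings with continuous fractions. Determinism is valuable because the guarantee survives when the outcome reacts to the forecast.

Their framework raises a question. *Which binnings can a deterministic forecaster handle, and is continuous calibration the most that can be guaranteed?* We answer it in four parts.

- **More can be guaranteed.** One deterministic procedure is calibrated for every binning whose fractions are ratios of polynomials. We call this *rational calibration*. Such fractions may be discontinuous or arbitrarily steep, yet the convergence is uniform over all fractions of a given degree (Theorem 4).
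- **Rational calibration is maximal.** A semialgebraic fraction can be added to it only if, in the interior of the forecast set, it is already a locally uniform limit of rational ones (Theorem 5).
- **The general criterion is arithmetic.** Let the fractions depend continuously on the forecast and on a given, possibly discontinuous, semialgebraic statistic of it. Deterministic calibration is possible if and only if the graph of the statistic has no inner boundary modulo some prime (Theorem 6). Notions that are feasible separately can conflict, and in any prescribed pattern (Corollary 7).
- **Continuity is the common core.** A fraction is compatible with every feasible strengthening of continuous calibration if and only if it has a limit at every interior forecast (Theorem 10).

The closest earlier results all rest on continuity: weak calibration (Kakade and Foster 2008), defensive forecasting (Vovk, Takemura, and Shafer 2005), smooth calibration (Foster and Hart 2018), and continuous calibration, which remains the deterministic notion in Foster and Hart (2026). Their uniform guarantees are over equicontinuous families. Gupta and Ramdas (2022) avoid randomization in a different way, by allowing two forecasts per period. The recent sharp bounds for classic calibration, such as those of Tang (2027), concern distributions over forecasts.

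Our proofs use the forecast-hedging method of Foster and Hart (2021). The main new tool is a version of their Outgoing Fixed Point Theorem for rational vector fields, which need not be continuous.

### 1.1 Directions and Axes: A Simple Illustration

Suppose that we forecast tomorrow's wind, a point of the unit disk in the complex plane. For an interior point $z$ put $u_z(c):=(c-z)/|c-z|$, with $u_z(z):=1$. Let $\Pi_{z,d}$ be the binning with the four fractions
$$\tfrac14\big(1\pm\operatorname{Re}u_z^d\big),\qquad \tfrac14\big(1\pm\operatorname{Im}u_z^d\big).$$
Thus $\Pi_{0,1}$ sorts forecasts by *direction*, as in a wind rose. The binning $\Pi_{0,2}$ sorts them by *axis*, which is what matters for a runway. Both are discontinuous at $0$, and they have the same set of limit values there.

No deterministic procedure is calibrated by direction. If the wind is always $a=-u_0(c)$, then $-u_0(c)\cdot(a-c)\ge1$ every day.

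Calibration by axis is possible, even together with continuous calibration. Here is the idea. Forecast-hedging builds a vector field from the past errors, and looks for a forecast at which the field nearly vanishes or is nearly an outward normal. If there were none, the field would wind once along the boundary of the disk. It would then also wind once along a small circle around $0$. But on that circle the field essentially depends only on the axis, so it winds an even number of times.

The same reasoning applies to $\Pi_{z,3}$, because 1 is not a multiple of 3. It fails for the two binnings together, because $3-2=1$. Indeed, for a small $z\ne0$ the field
$$f=-u_z^3\,\overline{u_0}^{\,2}$$
has unit length and points inward along the boundary. It is the sum of a continuous field and constant complex multiples of $u_z^3$ and $\overline{u_0}^{\,2}$. The wind $a=f(c)$ therefore defeats any deterministic procedure that claims to be continuously calibrated, $\Pi_{0,2}$-calibrated, and $\Pi_{z,3}$-calibrated.

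### 1.2 The Organization of the Paper

Section 2 gives the definitions and shows that forecast-hedging is necessary as well as sufficient. Section 3 develops the tools for rational fields, and Section 4 proves the existence and maximality of rational calibration. Section 5 introduces the index. Section 6 draws consequences for forecasts that are leaked. Section 7 identifies what the deterministic notions have in common.

## 2 The Calibration Setup

The set of forecasts $C\subset\mathbb R^m$ is compact and convex, with diameter $\gamma>0$. Working in its affine hull, we assume that it has nonempty interior. The set of actions $A\subseteq C$ satisfies $\operatorname{conv}A=C$. Vectors carry the Euclidean norm and functions the supremum norm.

In period $t$ a deterministic procedure chooses $c_t\in C$ as a function of the history. An adversarial rain-maker then chooses $a_t\in A$. We write $\mathbf a$ for the action sequence.

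### 2.1 Binnings and Tests

A *test* is a bounded function $w:C\to\mathbb R$. Its *gap* at time $t$ is
$$g_t(w):=\frac1t\sum_{s=1}^t w(c_s)(a_s-c_s).$$
A deterministic procedure *passes* $w$ if $\sup_{\mathbf a}\|g_t(w)\|\to0$. Since $\|g_t(w)\|\le\gamma\|w\|$, the tests it passes form a closed linear space. A family of tests is *feasible* if some deterministic procedure passes all its members.

A finite binning $\Pi=(w_i)$ consists of nonnegative tests that add up to 1, and its score is $\sum_i\|g_t(w_i)\|$. Being $\Pi$-calibrated therefore means passing each $w_i$. Continuous calibration amounts to passing all continuous tests (Foster and Hart 2021, Proposition 2). The classic score is $K_t:=\sum_{x\in C}\|g_t(\mathbf 1_x)\|$.

### 2.2 Rational Calibration

A test $w$ is *rational of degree at most $n$* if
$$Qw=P\quad\text{on }C$$
for real polynomials $P$ and $Q\not\equiv0$ of degree at most $n$. Its values where $Q$ vanishes are unrestricted, apart from boundedness. Sums and products of rational tests are rational. A rational test also remains rational when it is changed boundedly on the zero set of a nonzero polynomial.

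Let $R_n$ be the set of rational tests of degree at most $n$ with $\|w\|\le1$. A deterministic procedure is *rationally calibrated* if
$$\lim_{t\to\infty}\ \sup_{\mathbf a}\ \sup_{w\in R_n}\|g_t(w)\|=0\qquad\text{for every }n.$$
By the Weierstrass theorem, such a procedure passes every continuous function of finitely many rational tests. In particular, it is continuously calibrated.

Any finite binning whose fractions are proportional to nonnegative polynomials is rational. The axis binning is one example. Another takes $w_i(c)$ proportional to $\|c-y_i\|^{-2}$. Here the uniformity means that the centers $y_1,\dots,y_I$ may be chosen in hindsight, as close together as one likes. No such uniformity is possible for logistic fractions of arbitrary steepness, since these approximate a threshold.

### 2.3 Forecast-Hedging Is Necessary

For a vector $v$ and a forecast $y$, define the *defect*
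$$\Delta(v,y):=\max_{x\in C}v\cdot(x-y)\ \ge 0.$$
The maximum is attained in $A$. The defect is continuous, and is $\gamma$-Lipschitz in $v$. It is at least $r\|v\|$ when $C$ contains the ball of radius $r$ around $y$. It vanishes if and only if $\xi(y+v)=y$, where $\xi$ is the nearest-point projection onto $C$.

A *field* is a bounded map $f:C\to\mathbb R^m$. Put $\Delta_f(y):=\Delta(f(y),y)$, and call $f$ *hedgeable* if $\inf_y\Delta_f(y)=0$. Uniform limits of hedgeable fields are hedgeable. For continuous $f$, the Outgoing Fixed Point Theorem (Foster and Hart 2021, Theorem 4) gives a point with $\Delta_f(y)=0$.

The following is a form of Blackwell's (1956) half-space criterion. Its second part repeats the argument of Foster and Hart.

**Proposition 1.** *If a family $W$ is feasible, then every field with coordinates in the closed span of $W$ is hedgeable. Conversely, if $W$ is separable and every field with coordinates in its span is hedgeable, then $W$ is feasible.*

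**Proof.** Suppose that $\Delta_f\ge\delta>0$, and let $a_s$ maximize $f(c_s)\cdot a$. Then, for all $t$,
$$\delta\le\frac1t\sum_{s\le t}f(c_s)\cdot(a_s-c_s)\le\sum_{j=1}^m\|g_t(f_j)\|.$$
So no deterministic procedure passes all the coordinates of $f$.

For the converse, rescale a dense sequence $(w_i)$ in $W$ so that $\sum_i\|w_i\|^2\le1$. Let $G_t^i:=tg_t(w_i)$ and $S_t:=\sum_i\|G_t^i\|^2$. The series $f:=\sum_iw_iG^i_{t-1}$ converges uniformly, so we can choose $c_t$ with $\Delta_f(c_t)\le1$. Expanding the squares gives $S_t\le S_{t-1}+2+\gamma^2$. Hence $\sum_i\|g_t(w_i)\|^2\le(2+\gamma^2)/t$ for every action sequence. $\square$

## 3 Forecast-Hedging Tools

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is. We use the basic theory of dimension and triangulation for such sets; see Bochnak, Coste, and Roy (1998, Chapters 2 and 9).

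Let $\mathcal R_n$ be the set of fields with $\|f\|\le1$ that satisfy $Qf=P$ on $C$, where $Q\not\equiv0$ and $P=(P_1,\dots,P_m)$ are polynomials of degree at most $n$. For each $\varepsilon>0$, fix a full-dimensional polytope $C_\varepsilon\subset\operatorname{int}C$ such that every point of $C$ is within $\varepsilon/2$ of it.

### 3.1 Outgoing Points of Rational Fields

**Theorem 2 (Outgoing Rational Field).** *Let $f\in\mathcal R_n$, with $Qf=P$, and let $\varepsilon>0$. Then there is $y\in C_\varepsilon$ such that $Q(y)\ne0$ and $\Delta_f(y)<\varepsilon$.*

In particular, a rational map $\beta:C\to C$ has approximate fixed points, because the field $\beta(y)-y$ has defect at least $\|\beta(y)-y\|^2$. Kakutani's theorem does not give this. Convexifying $f$ at a discontinuity produces averages of its values, and only a lottery can realize these.

The proof follows a path defined by a logarithmic barrier, and uses the fact that an algebraic curve cannot end. This combination goes back to Harsanyi (1973). The precise fact is that *a one-dimensional real algebraic set has an even number of half-branches at each of its points* (Milnor 1968, Lemma 3.3).

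**Proof.** Write $C_\varepsilon=\{b_1\ge0,\dots,b_N\ge0\}$ with nonconstant affine functions $b_i$, and let $\Omega$ be its interior. The function $B:=-\sum_i\ln b_i$ has a positive definite Hessian on $\Omega$ and tends to infinity at the boundary. Hence $\nabla B:\Omega\to\mathbb R^m$ is a diffeomorphism. Moreover,
$$\nabla B(y)\cdot(x-y)=\sum_i\Big(1-\frac{b_i(x)}{b_i(y)}\Big)\le N\qquad(x\in C_\varepsilon,\ y\in\Omega).\tag{1}$$

Put $q:=Q\prod_ib_i$. The rational expression
$$\Phi(y,\lambda):=\nabla B(y)-\lambda P(y)/Q(y)$$
defines a smooth map on $\{q\ne0\}\times\mathbb R$. By Sard's theorem it has a regular value $v$ for which the point $y_0\in\Omega$ with $\nabla B(y_0)=v$ satisfies $Q(y_0)\neq0$.

The set $\Gamma_0:=\Phi^{-1}(v)$ is a smooth curve. Clearing denominators shows that it is the part of an algebraic set on which $q\ne0$. Its Zariski closure $\Gamma$ is one-dimensional, and $\Gamma\setminus\Gamma_0=\Gamma\cap\{q=0\}$. This difference is finite, because $q$ does not vanish identically on any irreducible component of $\Gamma$.

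Let $\Gamma_0^+$ and $\Gamma^+$ be the parts of these sets in $\Omega\times[0,\infty)$. Since $\|f\|\le1$,
$$\|\nabla B(y)-v\|\le\lambda\qquad\text{on }\Gamma_0^+.\tag{2}$$

Suppose that $\lambda$ is bounded on $\Gamma_0^+$. By (2), $y$ then stays in a compact subset of $\Omega$. So $\Gamma^+$ is a compact one-dimensional semialgebraic set, that is, a finite graph. Its vertices with $\lambda>0$ have even degree, since $\Gamma^+$ coincides with $\Gamma$ near them.

A nonisolated point of $\Gamma^+$ with $\lambda=0$ is a limit of points of $\Gamma_0^+$, and by (2) it must be $(y_0,0)$. Near that point the implicit function theorem expresses $\Gamma$ as the graph of a function of $\lambda$. Its degree in $\Gamma^+$ is therefore 1. We have found a finite graph with exactly one vertex of odd degree, which is impossible.

Thus $\Gamma_0^+$ contains points with $\lambda$ arbitrarily large. At such a point $Q(y)\ne0$, and (1) gives
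$$f(y)\cdot(x-y)\le(N+\gamma\|v\|)/\lambda<\varepsilon/2\qquad(x\in C_\varepsilon).$$
Passing from $C_\varepsilon$ to $C$ adds at most $\varepsilon/2$. $\square$

### 3.2 One Grid for All Fields

Proposition 1 and Theorem 2 show that every countable family of rational tests is feasible. However, $R_n$ is not separable, and a uniform guarantee requires us to hedge mixtures of its members, whose degrees are unbounded. The next result handles both difficulties.

**Proposition 3.** *For every $n$ and $\varepsilon>0$ there is a finite set $D\subset C_\varepsilon$ such that $\min_{y\in D}\Delta_f(y)\le2\varepsilon$ for every $f\in\operatorname{conv}\mathcal R_n$.*

**Proof.** *Step 1: single fields.* Fix a degree $k$. Consider the pairs $(P,Q)$ of degree at most $k$ such that $\|P(y)\|\le|Q(y)|$ on $C$ and the coefficient vector of $Q$ has norm 1. These pairs form a compact set.

For each $y\in C_\varepsilon$, the pairs with $Q(y)\ne0$ and $\Delta(P(y)/Q(y),y)<\varepsilon$ form an open subset. By Theorem 2 these subsets cover the compact set. So there is a finite $D_k\subset C_\varepsilon$ that contains such a point $y$ for every pair.

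*Step 2: mixtures.* In the space of coefficients of pairs of degree at most $n$, consider the sets
$$S_{y,j,\tau}:=\{(P,Q):Q(y)\ne0,\ P_j(y)/Q(y)>\tau\},\qquad y\in C,\ j\le m,\ \tau\in\mathbb R.$$
Each is a union of two intersections of two half-spaces, so the class has finite VC dimension. Put $\eta:=\varepsilon/(4\gamma\sqrt m)$. By the theorem of Vapnik and Chervonenkis (1971), there is a number $J$ with the following property. Every finitely supported distribution has a sample of size $J$ whose frequencies are within $\eta$ of the probabilities of all these sets.

Let $f=\sum_i\mu_if^i$ be a convex combination, with $f^i\in\mathcal R_n$ and $Q^if^i=P^i$. Take such a sample from $\mu$, and let $\hat f$ be the average of the sampled fields. Then $\hat f\in\mathcal R_{nJ}$, with the product of the sampled $Q^i$ as its denominator. Step 1 gives $y\in D_{nJ}$ at which no sampled $Q^i$ vanishes and $\Delta_{\hat f}(y)<\varepsilon$.

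Taking $\tau=-2$ shows that the indices with $Q^i(y)=0$ have $\mu$-probability at most $\eta$. For every other index,
$$f^i_j(y)+1=\int_{-1}^1\mathbf 1\{(P^i,Q^i)\in S_{y,j,\tau}\}\,d\tau.$$
The mean of this integral under $\mu$ is within $2\eta$ of its sample mean. The exceptional indices contribute at most another $2\eta$. Thus $|f_j(y)-\hat f_j(y)|\le4\eta$ for each $j$, and $\Delta_f(y)\le2\varepsilon$. Take $D:=D_{nJ}$. $\square$

## 4 Rationally Calibrated Procedures

### 4.1 Existence

**Theorem 4.** *There exists a deterministic procedure that is rationally calibrated.*

We choose the field to be hedged by online gradient ascent (Zinkevich 2003), as Abernethy, Bartlett, and Hazan (2011) do for classic calibration.

**Proof.** First fix $n$ and $\varepsilon$, and take $D$ from Proposition 3. Let $\mathcal F\subset(\mathbb R^m)^D$ be the closure of the set of restrictions to $D$ of the fields in $\operatorname{conv}\mathcal R_n$. It is compact and convex, and its Euclidean diameter is at most $2\sqrt{|D|}$. Each of its members has defect at most $2\varepsilon$ somewhere on $D$.

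Start with $f^1:=0$. In period $s$, forecast a point $c_s\in D$ with $\Delta(f^s(c_s),c_s)\le2\varepsilon$. Let $z_s\in(\mathbb R^m)^D$ equal $a_s-c_s$ at $c_s$ and zero elsewhere. Let $f^{s+1}$ be the projection of $f^s+z_s/\sqrt s$ onto $\mathcal F$. For every $f\in\mathcal F$,
$$\langle f-f^s,z_s\rangle\le\frac{\sqrt s}2\big(\|f^s-f\|_2^2-\|f^{s+1}-f\|_2^2\big)+\frac{\gamma^2}{2\sqrt s}.$$
Summing, with $M:=2|D|+\gamma^2$, gives
$$\sum_{s\le\ell}f(c_s)\cdot(a_s-c_s)\le\sum_{s\le\ell}f^s(c_s)\cdot(a_s-c_s)+M\sqrt\ell.\tag{3}$$
The right-hand side is at most $2\varepsilon\ell+M\sqrt\ell$. On the left we may take $f=wu$, for any $w\in R_n$ and any unit vector $u$.

Now run these procedures in consecutive stages. Stage $j$ uses $\varepsilon=1/j$ and any degree $n_j\ge j$. Let $M_j$ be its constant, and put $B_j:=jM_j^2$. Over the first $\ell$ periods of stage $j$,
$$\Big\|\sum_s w(c_s)(a_s-c_s)\Big\|\le\frac{3\ell}j+B_j\qquad(w\in R_{n_j}).\tag{4}$$
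Let stage $j$ last $\ell_j\ge j(B_1+\dots+B_{j+1})$ periods. Fix $k\ge n$. If $t$ lies in stage $N>k$, then for every $w\in R_n$ and every action sequence,
$$\|g_t(w)\|\le\frac{\gamma(\ell_1+\dots+\ell_{k-1})}t+\frac3k+\frac1{N-1}.$$
Let $t\to\infty$, and then $k\to\infty$. $\square$

**Remark.** The grid comes from compactness, so we obtain no explicit rate for the uniform convergence. For one given finite rational binning, the procedure of Proposition 1 has score $O(1/\sqrt t)$.

### 4.2 Maximality

A *semialgebraic test* is the restriction to $C$ of a bounded semialgebraic function on $\mathbb R^m$. This covers any test written with finitely many arithmetic operations, roots, and case distinctions.

**Theorem 5.** *For a semialgebraic test $w$, the following are equivalent.*

*(a) Some rationally calibrated procedure passes $w$.*

*(b) Some deterministic procedure passes $w$ and all rational tests.*

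*(c) On each compact subset of $\operatorname{int}C$, the test $w$ is a uniform limit of rational tests.*

Consequently, a semialgebraic test that vanishes near the boundary is passed either by all rationally calibrated procedures or by none. To see this, multiply the approximations in (c) by a continuous cutoff.

We use Hironaka's (1964) elimination of indeterminacies, applied to real points. *For polynomials $p_0,\dots,p_N$ on $\mathbb R^m$, not all zero, there are a nonsingular $m$-dimensional algebraic set $Y$ in a Euclidean space, a proper regular map $\pi:Y\to\mathbb R^m$ composed of blow-ups with nonsingular centers, and a polynomial $q\not\equiv0$, such that:*

- *the set $Y^\circ:=\{q\circ\pi\ne0\}$ is dense in $Y$, and $\pi$ maps it diffeomorphically onto $\{q\ne0\}$, with an inverse $\rho$ whose coordinates are rational functions;*
- *the map $(p_0:\dots:p_N)\circ\pi$ into projective space extends continuously to $Y$.*

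We may replace $q$ by any nonzero polynomial multiple. Each blow-up is a proper surjection with connected fibers, so the preimage under $\pi$ of a connected open set is connected.

**Proof of Theorem 5.** Clearly (a) implies (b).

*(c) implies (a).* Scale $w$ so that $\|w\|\le1/2$. For each $j$, take a rational test within $1/(2j)$ of $w$ on $C_{1/j}$. Compose it with a polynomial that, on its range, is within $1/(2j)$ of the truncation to $[-1/2,1/2]$. The result is a rational test $r_j$ with $\|r_j\|\le1$ and $|r_j-w|\le1/j$ on $C_{1/j}$.

In the proof of Theorem 4, choose $n_j$ so large that $r_j\in R_{n_j}$. The forecasts of stage $j$ lie in $C_{1/j}$, so (4) holds for $w$ with $3+\gamma$ in place of 3. The procedure therefore passes $w$.

*(b) implies (c).* The graph of $w$ has dimension $m$, so $\sum_{i=0}^Np_iw^i=0$ for some polynomials $p_i$, not all zero. Take $Y,\pi,\rho,q$ as above. Enlarge the zero set of $q$ so that, outside it, $w$ is continuous and the $p_i$ have no common zero.

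Put $\omega:=w\circ\pi$ on $Y^\circ$, and let $\Omega:=\pi^{-1}(\operatorname{int}C)$, a connected manifold. At each point of $Y$ the function $\omega$ has finitely many limit values. Indeed, they are all roots of the nonzero polynomial whose coefficients are the extended value of $(p_0:\dots:p_N)$ at that point.

Outside a closed semialgebraic set $S$ of dimension at most $m-2$, the set $Y\setminus Y^\circ$ is a smooth hypersurface $H$, possibly empty. At a point of $H$, the limit values of $\omega$ from one side form a connected finite set. So both one-sided limits exist.

*Case 1: the two limits agree at every point of $H\cap\Omega$.* Then $\omega$ extends continuously to $\Omega\setminus S$. Small coordinate balls remain connected when $S$ is removed. The limit values at a point of $S\cap\Omega$ thus again form a connected finite set, and $\omega$ extends continuously to $\Omega$.

Given a compact $K\subset\operatorname{int}C$, approximate this extension on the compact set $\pi^{-1}(K)$ by a polynomial $F$. The function equal to $F\circ\rho$ where $q\ne0$, and to $w$ where $q=0$, is bounded on $C$ because $\pi$ is proper. It is thus a rational test, and it approximates $w$ on $K$. This is (c).

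*Case 2: the limits at some $x_0\in H\cap\Omega$ are $\alpha\pm2\kappa$, with $\kappa>0$.* We show that (b) fails. The idea is to move the only zero of an inward field to $x_0$, and then use the jump to remove it.

Choose $z\in\operatorname{int}C$ with $q(z)\ne0$. Since $\Omega$ is a connected manifold, it has a compactly supported diffeomorphism $\psi$ with $\psi(x_0)=\rho(z)$. Extend $\psi$ by the identity, and put $h:=z-\pi\circ\psi$. This map vanishes only at $x_0$, is a local diffeomorphism there, and equals $z-\pi$ over $\partial C$. Hence $\Delta(h(x),\pi(x))>0$ for all $x\ne x_0$ in $\pi^{-1}(C)$.

Near $x_0$, the map $h$ sends $H$ to a smooth hypersurface through $0$. Let $e$ be its unit normal at $0$, pointing to the side with the larger limit. There is a neighborhood $V$ of $x_0$, with compact closure in $\Omega$, such that each point of $V\cap Y^\circ$ satisfies one of
$$h\cdot e\ge-\tfrac12\|h\|\ \text{ and }\ \omega-\alpha\ge\kappa,\qquad\text{or}\qquad h\cdot e\le\tfrac12\|h\|\ \text{ and }\ \omega-\alpha\le-\kappa.$$
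For $\eta>0$ put $s:=\eta(\omega-\alpha)$. At every point of $V\cap Y^\circ$,
$$\|h+se\|^2\ge\|h\|^2-|s|\,\|h\|+s^2\ge\tfrac34\eta^2\kappa^2.$$
So the defect of $h+se$ is bounded away from zero there. On the compact set $\pi^{-1}(C)\setminus V$ the defect of $h$ has a positive minimum. For small $\eta$, the defect of $h+se$ is thus bounded away from zero on all of $Y^\circ\cap\pi^{-1}(C)$.

Define a field on $C$ by
$$f(y):=\begin{cases}h(\rho(y))+\eta\,(w(y)-\alpha)\,e,&q(y)\ne0,\\ z-y,&q(y)=0.\end{cases}$$
On $\{q=0\}$ its defect is at least the squared distance from $z$ to that set. So $f$ is not hedgeable. Approximating $h$ by polynomials on $\pi^{-1}(C)$ shows that the coordinates of $f-\eta we$ are uniform limits of rational tests. By Proposition 1, (b) fails. $\square$

## 5 The Index of a Statistic

A *statistic* is a bounded map $\varphi:C\to\mathbb R^k$. Let $X$ be the closure of its graph, let $\pi:X\to C$ now denote the projection, and put $X_\partial:=\pi^{-1}(\partial C)$. Define
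$$W(\varphi):=\{c\mapsto F(c,\varphi(c)):F\text{ continuous on }X\}.$$
Passing $W(\varphi)$ means being calibrated for all finite binnings that depend continuously on the forecast and the statistic. This family is separable and $X$ is compact, so Proposition 1 gives:
$$W(\varphi)\text{ is feasible}\iff\text{every continuous }f:X\to\mathbb R^m\text{ has a point }x\text{ with }\Delta(f(x),\pi(x))=0.\tag{5}$$

For the rest of this section let $C$ and $\varphi$ be semialgebraic. There is a closed semialgebraic set $Z\supseteq\partial C$, of dimension less than $m$, outside which $\varphi$ is continuous. Taking the closure of the graph adds only a set of dimension less than $m$, so $\pi^{-1}(Z)$ also has dimension less than $m$.

Triangulate $X$ with $\pi^{-1}(Z)$ and $X_\partial$ as subcomplexes. Then $\pi$ maps the open $m$-simplices homeomorphically onto disjoint open subsets of $C\setminus Z$. Orient them accordingly, let $[X]$ be their sum, and write its boundary as $\partial[X]=\sum_\tau n_\tau\tau$. The *index* of $\varphi$ is
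$$\operatorname{ind}\varphi:=\gcd\{n_\tau:\tau\not\subseteq X_\partial\},$$
with the value 0 if all these coefficients vanish.

A continuous statistic has index 0. A statistic that jumps across a piece of hypersurface in the interior has index 1, because some $\tau$ then lies on a single $m$-simplex.

**Theorem 6.** *Let $C$ and $\varphi$ be semialgebraic. Then $W(\varphi)$ is feasible if and only if $\operatorname{ind}\varphi\ne1$. Equivalently, it is feasible if and only if, for some prime $p$, the chain $\partial[X]$ vanishes modulo $p$ outside $X_\partial$.*

The first step of the proof is the known link between coincidence points and essential maps (see Holsztyński 1967). Essential projections, with coefficients modulo a prime, also appear in Mertens's (1989) theory of stable equilibria. Measuring singularities by the boundary of the graph is familiar from Giaquinta, Modica, and Souček (1998).

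We use Hopf's extension theorem (Spanier 1966, Chapter 8; the case $m=1$ is elementary). *Let $(X,X_\partial)$ be a finite simplicial pair of dimension at most $m$. Let $h:X\to\mathbb R^m$ be continuous, with no zero on $X_\partial$ or on the $(m-1)$-skeleton. The degrees of $h$ on the $m$-simplices define a class in $H^m(X,X_\partial;\mathbb Z)$. This class depends only on the homotopy class of $h|_{X_\partial}$ in $\mathbb R^m\setminus\{0\}$, and it is zero if and only if $h|_{X_\partial}$ has a nowhere-vanishing continuous extension to $X$.*

**Proof.** For $z\in\operatorname{int}C$ put $h_z:=z-\pi$.

*Step 1: $W(\varphi)$ is infeasible if and only if $h_z|_{X_\partial}$ has a nowhere-vanishing extension to $X$.* Such an extension has positive defect over the interior, because it is nonzero. Over the boundary its defect is at least $\|z-\pi(x)\|^2$. So it violates (5).

Conversely, let $f$ violate (5). Then the continuous map
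$$G(x):=\xi(\pi(x)+f(x))\in C\tag{6}$$
never equals $\pi(x)$. For $0<\lambda\le1$ the point $(1-\lambda)G(x)+\lambda z$ is interior, so it differs from $\pi(x)$ when $x\in X_\partial$. Thus $h_z|_{X_\partial}$ is homotopic in $\mathbb R^m\setminus\{0\}$ to the restriction of $G-\pi$. The homotopy extension property gives the required extension.

*Step 2: computing the obstruction.* The maps $h_z|_{X_\partial}$ are all homotopic, since $\operatorname{int}C$ is convex. They therefore have a common Hopf class $\theta$.

For an $m$-simplex $\sigma$, let $e_\sigma$ be the cochain equal to 1 on $\sigma$ and 0 elsewhere. If $z$ lies in the image of the interior of $\sigma$, then $h_z$ has a single zero, which is inside $\sigma$ and has degree $(-1)^m$. So every $e_\sigma$ represents $(-1)^m\theta$. By linearity, any $m$-cochain $e$ represents $(-1)^me([X])\,\theta$.

It follows that $\theta=0$ if and only if some relative coboundary takes the value 1 on $[X]$. For an integer $(m-1)$-cochain $b$ that vanishes on $X_\partial$,
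$$(\delta b)([X])=\sum_{\tau\not\subseteq X_\partial}n_\tau\, b(\tau).$$
This can equal 1 exactly when $\operatorname{ind}\varphi=1$. $\square$

Step 2 also identifies $H^m(X,X_\partial;\mathbb Z)$ with $\mathbb Z/(\operatorname{ind}\varphi)$, so the index does not depend on the triangulation.

We can now make the illustration precise. Let $m\ge2$ and write $\hat c:=c_1+ic_2$ for the first two coordinates of $c$. For $z$ in the interior of $\{\hat c:c\in C\}$ and an integer $d\ge1$, put
$$\varphi_{z,d}(c):=\Big(\frac{\hat c-z}{|\hat c-z|}\Big)^d,$$
with the value 1 when $\hat c=z$. Over each interior point of the flat $\{\hat c=z\}$, the set $X$ has a circle as its fiber. Exactly $d$ sheets meet along the union of these circles, and all induce the same orientation on it. Elsewhere over the interior, $X$ is an oriented manifold. Hence $\operatorname{ind}\varphi_{z,d}=d$.

**Corollary 7.** *Let $m\ge2$ and let $z_1,\dots,z_k$ be distinct. Then $\bigcup_iW(\varphi_{z_i,d_i})$ is feasible if and only if $\gcd(d_1,\dots,d_k)>1$.*

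*Moreover, let $\mathcal S$ be any collection of subsets of $\{1,\dots,k\}$ that contains the singletons and is closed under taking subsets. The $d_i$ can be chosen so that $\bigcup_{i\in S}W(\varphi_{z_i,d_i})$ is feasible exactly when $S\in\mathcal S$.*

**Proof.** Let $\varphi$ be the joint statistic. The flats are disjoint, and near each one all the other components of $\varphi$ are continuous. So $\operatorname{ind}\varphi=\gcd(d_1,\dots,d_k)$. For the same reason, a continuous partition of unity expresses each test in $W(\varphi)$ as a sum of tests from the separate families. Now apply Theorem 6.

For the second statement, give each maximal member of $\mathcal S$ its own prime. Let $d_i$ be the product of the primes of the maximal members that contain $i$. $\square$

The statistics $\varphi_{z,2}$ are rational. So, for every odd prime $p$, the family $W(\varphi_{z,p})$ is feasible but conflicts with rational calibration.

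## 6 Calibration and Leaky Forecasts

When people react to a published forecast, calibration forces the forecast to become self-fulfilling. Foster and Hart (2021) use this fact, for continuous reactions, to obtain dynamics that lead to Nash equilibria. Rational calibration extends it to reactions that may be discontinuous or arbitrarily steep.

**Corollary 8.** *Let the procedure be rationally calibrated. Suppose that the conditional mean of $a_t$ given the past is $\beta(c_t)$, where $\beta:C\to C$ satisfies $Q\beta=P$ for polynomials $P$ and $Q\not\equiv0$ of degree at most $n$. Then*
$$\mathbb E\Big[\frac1t\sum_{s\le t}\|\beta(c_s)-c_s\|^2\Big]\to0,$$
*uniformly over all such $\beta$.*

**Proof.** Put $f(c):=\beta(c)-c$. The expectation equals that of $\frac1t\sum_sf(c_s)\cdot(a_s-c_s)$. This sum is at most $\sum_j\|g_t(f_j)\|$, and each $f_j/\gamma$ belongs to $R_{n+1}$. $\square$

Feasibility also decides which leaks *classic* calibration can withstand. Let the forecaster randomize. Suppose that, before choosing $a_t$, the rain-maker observes $(c_t,\varphi(c_t))$ plus independent Gaussian noise with standard deviation $\nu>0$ in each coordinate. The rain-maker may randomize too. Call $\varphi$ *safe to leak* if, for all $\nu,\varepsilon>0$, some stochastic procedure guarantees $\limsup_t\mathbb E[K_t]\le\varepsilon$ against every such rain-maker.

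**Theorem 9.** *A Borel statistic $\varphi$ is safe to leak if and only if $W(\varphi)$ is feasible.*

Thus the axis of a wind forecast is safe to leak, as is any finite list of rational tests. The direction is not.

**Proof.** Suppose that $W(\varphi)$ is feasible. Given the past and $c_t=y$, the mean action is $G(y,\varphi(y))$, where $G$ is the Gaussian smoothing of a $C$-valued function. Hence $G$ lies in the compact convex set $\mathcal G$ of $L$-Lipschitz maps from $X$ to $C$, where $L$ does not depend on the rain-maker or the history.

For each $G\in\mathcal G$ the field $G(y,\varphi(y))-y$ is hedgeable, and its defect is at least its squared length. So its length is less than $\varepsilon$ at some $y$. By compactness, one finite set $D$ contains such a $y$ for every $G\in\mathcal G$. For each map $f$ from $D$ to the unit ball, the minimax theorem then gives a lottery on $D$ under which
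$$\mathbb E\big[f(y)\cdot(G(y,\varphi(y))-y)\big]\le\varepsilon\qquad\text{for all }G\in\mathcal G.$$
Run the gradient ascent of Theorem 4 on the set $\mathcal F$ of all these maps $f$, drawing $c_s$ from the lottery for $f^s$. The maximum over $\mathcal F$ of the left-hand side of (3) is $\ell K_\ell$. Hence $\mathbb E[K_t]\le\varepsilon+M/\sqrt t$.

Suppose now that $W(\varphi)$ is infeasible. By (5) and (6), there is a continuous $G:X\to C$ with $\|G(x)-\pi(x)\|\ge\delta>0$ on $X$. Extend it to a continuous $C$-valued map on the whole space. Let $G'$ be a Borel map with finitely many values in $C$ that is within $\delta/4$ of this extension. The rain-maker draws an action whose mean is $G'$ of the signal.

For small $\nu$, the mean action given $c_t=y$ is then at distance at least $\delta/2$ from $y$. Let $f(y)$ be the unit vector pointing from $y$ to this mean. Then
$$\mathbb E[K_t]\ge\mathbb E\Big[\frac1t\sum_{s\le t}f(c_s)\cdot(a_s-c_s)\Big]\ge\delta/2.\qquad\square$$

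## 7 The Many Fixed Point Universes

Foster and Hart (2021) contrast a minimax universe with a fixed point universe. We have seen that the second has several incompatible extensions. It remains to find the tests that are compatible with all of them.

A *strengthening* of continuous calibration is a separable feasible family that contains the continuous tests. A test $w$ is *free* if $W\cup\{w\}$ is feasible for every strengthening $W$. No semialgebraicity is assumed here.

**Theorem 10.** *A test $w$ is free if and only if $\lim_{y\to z,\,y\ne z}w(y)$ exists for every $z\in\operatorname{int}C$.*

**Proof.** *Sufficiency.* Denote the limit by $\tilde w(z)$. The function $\tilde w$ is continuous on $\operatorname{int}C$, and for each $\varepsilon>0$ the set $\{|w-\tilde w|>\varepsilon\}$ has no accumulation point there. Let $W$ be a strengthening. By Proposition 1 it suffices to hedge $f=h+we$, where $h$ has coordinates in the span of $W$ and $e\in\mathbb R^m$. Put $M:=\|h\|+\|w\|\,\|e\|$.

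Fix $\varepsilon>0$. Let $K\subset\operatorname{int}C$ be a closed $\delta$-neighborhood of $C_\varepsilon$, and let $E$ be the finite set of points of $K$ where $|w-\tilde w|>\varepsilon$. Extend $\tilde w|_K$ to a continuous test $w'$ with $\|w'\|\le\|w\|$. Let $\xi_\varepsilon$ be the projection onto $C_\varepsilon$, choose $\Lambda>(\varepsilon+M\gamma)/\delta^2$, and put
$$f'(y):=h(y)+w'(y)e+\Lambda\,(\xi_\varepsilon(y)-y).$$
The coordinates of $f'$ lie in the span of $W$.

There is $y\notin E$ with $\Delta_{f'}(y)<\varepsilon$. Otherwise we could add to $f'$ a small constant vector that makes it nonzero on $E$. The resulting field would not be hedgeable, contrary to the feasibility of $W$.

Evaluating the defect in the direction of $\xi_\varepsilon(y)$ gives $\Lambda\|\xi_\varepsilon(y)-y\|^2-M\gamma<\varepsilon$. Hence $y\in K$, and so $|w(y)-w'(y)|\le\varepsilon$. Also, $(\xi_\varepsilon(y)-y)\cdot(x-y)\ge0$ for $x\in C_\varepsilon$, so the last term of $f'$ can be dropped for these $x$. Therefore
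$$\Delta_f(y)\le\varepsilon+M\varepsilon/2+\gamma\|e\|\varepsilon.$$
As $\varepsilon$ is arbitrary, $f$ is hedgeable.

*Necessity.* Suppose that $w$ has no limit at $z$, and that $C$ contains the ball of radius $2r$ around $z$. There are numbers $\alpha$ and $\kappa>0$, and two sequences $y_i^\pm\to z$ of distinct points, different from $z$ and within $r$ of it, such that $\pm(w(y_i^\pm)-\alpha)\ge\kappa$. Fix a unit vector $e$, and define a field $u$ as follows:

- along $y_i^\pm$, it runs through a dense sequence in the half-ball $\{v:\|v\|\le1,\ \pm v\cdot e\ge0\}$;
- $u(z):=e$;
- at every other point, $u(y):=(z-y)/\|z-y\|$.

The family $W$ consisting of the continuous tests and the coordinates of $u$ is feasible. To see this, consider a field $h+Lu$, with $h$ continuous and $L$ a matrix. Put $u^\delta(y):=(z-y)/\max\{\|z-y\|,\delta\}$. The continuous field $h+Lu^\delta$ has zero defect at some point $y^\delta$. Let $(y^*,u^*)$ be a limit point of $(y^\delta,u^\delta(y^\delta))$ as $\delta\to0$. Then $\Delta(h(y^*)+Lu^*,y^*)=0$.

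The pair $(y^*,u^*)$ lies in the closure of the graph of $u$. If $y^*=z$, it is approached along the two sequences; otherwise, it is approached through points off them. So $h+Lu$ is hedgeable, and $W$ is a strengthening.

Now take $f:=u+\eta(w-\alpha)e$, with $\eta>0$ and $\eta\|w-\alpha\|\le1/2$. Its length is at least $\eta\kappa$ on the two sequences and at least $1/2$ elsewhere. Within distance $r$ of $z$, its defect is thus at least $r\min\{\eta\kappa,1/2\}$. Farther away, the defect is at least $f(y)\cdot(z-y)\ge r/2$. By Proposition 1, $W\cup\{w\}$ is infeasible. $\square$

The field $u$ in this proof has no limit at $z$, so the strengthening it defines conflicts with another one. Hence there is no strongest notion of deterministic calibration in any dimension, even for binary events. Table 1 collects the conclusions for $m\ge2$.

| tests | feasible | all free | reason for (in)feasibility |
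|---|---|---|---|
| continuous | yes | yes | Brouwer's theorem |
| rational | yes | no | algebraic curves do not end |
| $W(\varphi_{z,p})$, $p$ prime | yes | no | degree modulo $p$ |
| $W(\varphi)$ for a jump or a direction | no | no | index 1 |

*Table 1: Deterministic calibration with and without continuity.*
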